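# On the Price of an Unknown Band in Minimax Detection of Stationary Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian signal is to be detected in white Gaussian noise. Its spectrum is flat, with signal-to-noise ratio $\rho$, on an unknown set that fills at least a fraction $p$ of the frequency axis. This uncertainty set violates the dominance condition of Zhang and Poor. At a fixed false alarm probability, the exponent of the worst-case miss probability is shown to fall below its genie-aided bound by an amount asymptotic to
$$\frac{\pi^2\kappa(p)}{6(\log\rho)^2\log\log\rho}$$
as $\rho\to\infty$, where $\kappa$ is explicit and $\kappa(1/2)=1$. Penalized scans of the periodogram attain this performance. If the Toeplitz covariances are replaced by circulant ones, the loss instead increases with $\rho$ to a positive constant. The proof rests on a lower bound for Toeplitz determinants that is uniform over all spectral supports.

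## I. Introduction

Consider deciding between
$$\mathcal H_0:\ Y_t=Z_t,\qquad \mathcal H_1:\ Y_t=S_t+Z_t,\qquad t=0,\dots,N-1. \tag{1}$$
The $Z_t$ are independent standard Gaussian variables. The signal is an independent, centered, stationary Gaussian process with power spectral density (PSD) $\phi$. Its covariance is the Toeplitz matrix $T_N(\phi)=(\hat\phi_{s-t})$, where $\hat\phi_j=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(\omega)e^{-ij\omega}d\omega$. If $\phi$ is known and the false alarm probability is at most $\alpha\in(0,1)$, the best miss probability decays with exponent
$$\Gamma(\phi)=\frac1{4\pi}\int_{-\pi}^{\pi}\Big[\log(1+\phi)-\frac{\phi}{1+\phi}\Big]d\omega .$$

If $\phi$ is only known to lie in a set $\mathcal U$, the smallest miss probability that can be guaranteed with $N$ samples is
$$\beta_N(\mathcal U)=\inf_{\delta}\ \sup_{\phi\in\mathcal U}\ \mathrm P_\phi[\delta(Y)=\mathcal H_0], \tag{2}$$
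where $\delta$ ranges over detectors with false alarm probability at most $\alpha$. Its exponent cannot exceed the genie-aided bound $\bar\Gamma=\inf_{\phi\in\mathcal U}\Gamma(\phi)$.

Zhang and Poor [1] showed that a single likelihood ratio test has exponent at least $\bar\Gamma$ at every $\phi\in\mathcal U$ if some $\phi^*\in\mathcal U$ satisfies the dominance condition
$$\int_{-\pi}^{\pi}\log\Big(1+\frac{\phi^*(\phi-\phi^*)}{(1+\phi^*)^2}\Big)d\omega\ge0\qquad\text{for all }\phi\in\mathcal U. \tag{3}$$
Burnashev [2]–[4] used criterion (2) to study when a set of covariances can be reduced to a smaller set, or to one matrix, without loss. A survey of robust detection is given in [5]. Detection boundaries for unknown supports of vanishing density are obtained in [6] and [7].

These works do not say how large the loss is when dominance fails. We ask this for a basic example, in which the level of the signal is known but its band is not. A *band* is a finite union of intervals $A\subset[-\pi,\pi]$ with $A=-A$. Put $p_A=|A|/2\pi$, and for $0<p<1$ and $\rho>0$ let
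$$\mathcal U_{p,\rho}=\{\rho1_A:\ A\text{ is a band},\ p_A\ge p\},\qquad \bar\Gamma=\frac p2\Big[\log(1+\rho)-\frac{\rho}{1+\rho}\Big]. \tag{4}$$
No element satisfies (3). Indeed, for $\phi^*=\rho1_{A^*}$ and $\phi=\rho1_A$, the integrand is negative on $A^*\setminus A$ and zero elsewhere.

Our main result determines the loss at high signal-to-noise ratio (SNR). Define
$$\kappa(p)=\min_{x\in\mathbb R}\,\big[x\coth x-(2p-1)x\big]>0. \tag{5}$$

**Theorem 1.** *For each $0<p<1$ there are constants $C$ and $\rho_0$ with the following property. Let $\rho\ge\rho_0$, $b=\log(1+\rho)$ and $0<\alpha<1$. Then every limit point $\Gamma$ of $-N^{-1}\log\beta_N(\mathcal U_{p,\rho})$, as $N\to\infty$, satisfies*
$$\left|\,\bar\Gamma-\Gamma-\frac{\pi^2\kappa(p)}{6\,b^2\log b}\right|\le\frac{C\log\log b}{b^2(\log b)^2}. \tag{6}$$
*The lower bound on $\Gamma$ is achieved by the detector (17), which uses one discrete Fourier transform (DFT) and $O(N)$ further operations.*

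The loss is therefore strictly positive at high SNR, and yet it tends to zero. This is not what the usual frequency-domain model predicts. If the DFT coefficients are taken to be independent, each either occupied or empty, the loss *increases* with $\rho$ to a positive limit (Proposition 1). The circulant approximation gives the right exponent for each fixed band, but it gives the wrong minimax exponent.

In (2) the worst case is taken at each $N$, as in [2]–[4], whereas [1] takes it after the limit in $N$. Our achievability bound holds for both orders. Our converse uses bands that depend on $N$, and it concerns (2) only.

*Special cases and an extension:*

- At half occupancy, $\kappa(1/2)=1$, and the loss is asymptotic to $(\pi^2/6)/\big((\log\rho)^2\log\log\rho\big)$.
- We have $\kappa(p)=\kappa(1-p)$, and $\kappa(p)\sim p\log(1/p)$ as $p\to0$.
- The convex set of even PSDs with $0\le\phi\le\rho$ and $\hat\phi_0\ge p\rho$ has the same $\beta_N$ as $\mathcal U_{p,\rho}$. To see this, cut $[0,\pi]$ into short cells, and on each cell replace $\phi$ by $\rho$ times the indicator of a subinterval, preserving the integral. As the cells shrink, the covariance matrices converge, and so does the miss probability of any detector. Thus (6), with $\bar\Gamma$ as in (4), also holds under a peak constraint and a minimum power constraint.

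The proof balances two effects. Under $\mathcal H_0$, the energy in $L$ consecutive DFT bins fluctuates by about $\sqrt L$, so a band placed on the upward fluctuations resembles the noise more closely. On the other hand, every band edge leaks signal into the empty bins. This adds about $(b/2\pi)^2\log(L/b)$ to the log-determinant of the covariance when the edges are $L$ bins apart. The two effects balance at $L\approx b^4$, up to logarithms. Each interval of positive frequencies then costs
$$a_0=\frac{3b^2\log b}{2\pi^2} \tag{7}$$
in log-likelihood. Choosing the best intervals at this price gains $\kappa(p)/(4a_0)$ per sample, which is the main term in (6).

A balance of this kind goes back to Imry and Ma [8]. The logarithmic cost of an edge is also classical [9]. However, Fisher–Hartwig asymptotics, including the uniform ones of [10], concern a fixed number of jumps, and the determinant bounds of [11] concern small amplitudes. We need large jumps, at arbitrary positions and in arbitrary number. Section II proves the required determinant bounds. Section III analyzes the best choice of intervals, and Section IV combines the two.

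Throughout, we write
$$\lambda=\log b,\qquad \eta=\frac{\log\lambda}{\lambda},\qquad \varepsilon=b^{-3}.$$
Constants denoted by $C$, or implicit in $O(\cdot)$, depend only on $p$. We take $b$ sufficiently large, and then $N$ sufficiently large in terms of $b$, $p$ and $\alpha$. No such threshold depends on the band.

## II. Toeplitz Determinants of Bands with Many Edges

Let $F_r$ be the Fejér kernel. Convolution with $F_r$ is an average, and it multiplies the $j$th Fourier coefficient by $(1-|j|/r)_+$. Our first lemma is a finite-$N$ lower bound in the strong Szegő theorem. Its proof uses Johansson's change-of-variables method [12].

**Lemma 1.** *Let $g$ be measurable with $0\le g\le\gamma$, and let $r$ be a positive integer with $r\gamma<N$. Then*
$$\log\det T_N(e^g)\ge N\hat g_0+\Big(1-\frac{2r}N\Big)\sum_{j\ge1}\min(j,r)|\hat g_j|^2 .$$

*Proof:* Denote the sum by $S$, and write $\langle\cdot\rangle$ for the average over all angular variables. Put $\zeta=(r/N)(g-F_r*g)$. Then $\|\zeta\|_\infty<1$ and $\hat\zeta_j=\min(|j|,r)\hat g_j/N$.

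Let $\Phi$ be the inverse of $\omega\mapsto\int_0^\omega(1+\zeta)$. It is increasing and bi-Lipschitz, and $\Phi(t+2\pi)=\Phi(t)+2\pi$. It carries the uniform distribution to the distribution with relative density $1+\zeta$.

Heine's formula states that
$$\det T_N(e^g)=\frac1{N!}\Big\langle\prod_{j<k}|e^{i\omega_j}-e^{i\omega_k}|^2\prod_{j=1}^Ne^{g(\omega_j)}\Big\rangle .$$
For $g=0$ the integrand defines a probability law, the circular unitary ensemble. Its one- and two-point correlation functions are $N$ and $N^2-\Psi(s-t)$, where $\Psi(h)=\sin^2(Nh/2)/\sin^2(h/2)$. Substitute $\omega_j=\Phi(t_j)$ and apply Jensen's inequality under this law. We obtain
$$\log\det T_N(e^g)\ge N\langle g(1+\zeta)\rangle-N\langle(1+\zeta)\log(1+\zeta)\rangle+\big\langle(N^2-\Psi(s-t))\,\ell(s,t)\big\rangle, \tag{8}$$
where
$$\ell(s,t)=\log\frac{|e^{i\Phi(s)}-e^{i\Phi(t)}|}{|e^{is}-e^{it}|}$$
is bounded.

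For fixed $h\in(0,2\pi)$, the increment $\Phi(t+h)-\Phi(t)$ lies in $(0,2\pi)$ and has average $h$ over $t$. Since $\log\sin(x/2)$ is concave on that interval, the average of $\ell(t+h,t)$ over $t$ is nonpositive. We may therefore drop $\Psi$ from (8). The Fourier series $\log|1-e^{ih}|=-\sum_{j\ge1}\cos(jh)/j$ then gives
$$N^2\langle\ell\rangle=-N^2\sum_{j\ge1}\frac{|\hat\zeta_j|^2}{j}\ge-S .$$
Finally, $N\langle g\zeta\rangle=2S$ and $N\langle(1+\zeta)\log(1+\zeta)\rangle\le N\langle\zeta^2\rangle\le2rS/N$. ∎

From now on we measure frequency in DFT bins, $x=N\omega/2\pi$. Functions live on $\mathbb R/N\mathbb Z$, and $\|f\|_1=\int_0^N|f|\,dx$. In these units $F_r$ is a probability density satisfying
$$F_r(h)\le\frac{N}{4rh^2},\qquad 0<|h|\le N/2. \tag{9}$$
For a trigonometric polynomial $f$ of degree at most $d$, we have
$$\sum_{k=0}^{N-1}|f(k)|\le\|f\|_1+\|f'\|_1,\qquad \|f'\|_1\le\frac{2\pi d}N\|f\|_1. \tag{10}$$
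The first bound follows by integrating over unit intervals, and the second is Bernstein's inequality. For real $f$, put
$$D_f(h)=\int_0^N|f(x+h)-f(x)|^2dx=8N\sum_{j\ge1}|\hat f_j|^2\sin^2\frac{\pi jh}N. \tag{11}$$

**Definition 1.** For a band $A$ with indicator $u$, the *edge energy* and the *excess log-determinant* are
$$\mathcal E=\int_b^\infty\frac{D_u(h)}{h^2}\,dh,\qquad W_\gamma=\log\det T_N(e^{\gamma u})-\gamma Np_A .$$

**Lemma 2.** *(a) For every band and every $0<\gamma<b$,*
$$W_\gamma\ge\Big(1-\frac2b\Big)\frac{\gamma^2}{4\pi^2}\,\mathcal E .$$
*(b) If the band is a union of at most $2J$ arcs, then*
$$\tfrac12W_b\le(1+C\eta)\,a_0J+\frac N{b^2\lambda^2}.$$

*Proof:* We have $\int_0^\infty h^{-2}\sin^2(\pi jh/N)\,dh=\pi^2j/(2N)$, and the integral over $[b,\infty)$ is also at most $1/b$. Hence (11) gives
$$\mathcal E\le4\pi^2\sum_{j\ge1}\min\Big(j,\frac{2N}{\pi^2b}\Big)|\hat u_j|^2 .$$
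Lemma 1 with $g=\gamma u$ and $r=\lfloor N/b\rfloor\ge N/(2b)$ proves (a).

For (b), we use the strong Szegő theorem [13]. For real Lipschitz $g$ it states that
$$\log\det T_m(e^g)-m\hat g_0\ \longrightarrow\ \sum_{j\ge1}j|\hat g_j|^2\qquad(m\to\infty).$$
The left side is nondecreasing in $m$, because a ratio of successive determinants is a prediction error variance and so is at least $e^{\hat g_0}$. The limit is therefore an upper bound for every $m$.

Take $g=bf$, where $f$ is the indicator of the $b$-neighborhood of $A$, convolved with the uniform density on $[-b,b]$. Then
$$u\le f\le1,\qquad \int_0^N f\le Np_A+4bJ,\qquad \|f'\|_\infty\le\frac1{2b},\qquad \|f'\|_1\le4J .$$
Consequently $D_f(h)\le\min(2Jh^2/b,\,4Jh,\,N)$. Since $T_N(e^{bu})\le T_N(e^{bf})$, for every $L\ge2b$ we get
$$W_b\le4b^2J+\frac{b^2}{4\pi^2}\int_0^\infty\frac{D_f(h)}{h^2}dh\le4b^2J+\frac{b^2}{4\pi^2}\Big(4J+4J\log\frac L{2b}+\frac NL\Big).$$
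Choose $L=b^4\lambda^2$. ∎

An arbitrary band may have any number of edges. The next lemma shows that $\mathcal E$ controls the edges that survive smoothing, with the sharp constant. The idea that such an energy counts jumps on a logarithmic scale appears in [14].

**Lemma 3.** *Let $1\le r\le N$, $L=N/r$ and $u_r=F_r*u$. Then $\|u_r-u\|_1\le C(L+b)\mathcal E$. If $L\ge30b$, then also*
$$\|u_r'\|_1\le\frac{\mathcal E}{\log(L/b)-3}.$$

*Proof:* Since $u$ is an indicator, $D_u(h)=\|u(\cdot+h)-u\|_1$. Hence $D_u(h)\le D_u(s)+D_u(s+h)$. For $h\ge0$, put $m=h+b$ and integrate over $s\in[m,2m]$. This gives
$$D_u(h)\le\frac2m\int_m^{3m}D_u(s)\,ds\le18(h+b)\mathcal E .$$
Now $\|u_r-u\|_1\le\int_{-N/2}^{N/2}F_r(h)D_u(h)\,dh$. Use the last display for $|h|\le L+b$, and (9) elsewhere. This proves the first assertion.

Taylor's formula and Bernstein's inequality give
$$D_u(h)\ge\|u_r(\cdot+h)-u_r\|_1\ge h\|u_r'\|_1-\frac{h^2}2\|u_r''\|_1\ge h\Big(1-\frac{\pi h}L\Big)\|u_r'\|_1 .$$
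Divide by $h^2$, integrate over $[b,L/\pi]$, and note that $1+\log\pi<3$. ∎

## III. Asymptotic Behavior of Penalized Scans of the Periodogram

Let $n=\lfloor(N-1)/2\rfloor$, and for $1\le k\le n$ put
$$X_k=\frac1N\Big|\sum_{t=0}^{N-1}Y_te^{-2\pi ikt/N}\Big|^2,\qquad \xi_k=X_k-1 .$$
Under $\mathcal H_0$ the $X_k$ are independent exponential variables with mean one. The phrase "with high probability" will mean with probability tending to one under $\mathcal H_0$ as $N\to\infty$.

For $w\in[0,1]^n$, let $M(w)$ be the real symmetric circulant matrix with eigenvalue $w_k$ at the DFT frequencies $\pm k$, and eigenvalue zero at the remaining one or two frequencies. Then $\frac12Y^TM(w)Y=\sum_kw_kX_k$. We shall also use the fact that the diagonal entries of $T_N(u)$ in the DFT basis are $u_N(k)=(F_N*u)(k)$.

For $B\subset\{1,\dots,n\}$, let $J(B)$ be the number of maximal runs of consecutive integers in $B$. A set is determined by its $2J(B)$ boundaries, chosen among $n+1$ positions. Therefore
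$$\sum_Bt^{2J(B)}\le(1+t)^{n+1}\le e^{Nt},\qquad t>0. \tag{12}$$

**Definition 2.** The *scan* of $z\in\mathbb R^n$ with penalty $a>0$ is
$$V(z,a)=\max_B\Big[\sum_{k\in B}z_k-aJ(B)\Big].$$
We call the bracket the *score* of $B$. For a scalar $\mu$, we write $z+\mu$ for the vector $(z_k+\mu)_k$.

**Lemma 4.** *(a) If $f:\mathbb R/N\mathbb Z\to[0,1]$ is even and Lipschitz, then*
$$\sum_{k=1}^nf(k)z_k\le V(z,a)+a\big(1+\tfrac14\|f'\|_1\big).$$
*(b) For every integer $0<q<n$ there is a set $B$ with $|B|=q$ and*
$$\sum_{k\in B}z_k-aJ(B)\ge\min_{\mu\in\mathbb R}\,[V(z+\mu,a)-\mu q]-2a .$$

*Proof:* For (a), apply the definition of $V$ to the level sets $\{1\le k\le n:f(k)>t\}$ and integrate over $t\in[0,1]$. The integral of $J$ equals
$$\frac12\Big(f(1)+f(n)+\sum_{k=1}^{n-1}|f(k+1)-f(k)|\Big).$$
This is at most $1+\|f'\|_1/4$, because $f$ is even.

For (b), note that $V(z+\mu,a)$ is a maximum of affine functions of $\mu$ with slopes $|B|$. At a minimizing $\mu$ there are therefore two sets $B_-$ and $B_+$ of maximal score for $z+\mu$, with $|B_-|\le q\le|B_+|$.

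Cut both sets after position $m$ and exchange their initial parts. As $m$ goes from $0$ to $n$, one of the resulting sets passes from $B_-$ to $B_+$, and its size changes by at most one at each step. For some $m$ it has size $q$. The exchange creates at most two runs, so the two new scores add up to at least $2V(z+\mu,a)-2a$. Neither exceeds $V(z+\mu,a)$, so each is at least $V(z+\mu,a)-2a$. ∎

Set
$$v(x)=\frac{x}{1-e^{-2x}}=\frac{x+x\coth x}2,\qquad v(0)=\frac12 .$$
This function is strictly convex, and its derivative has range $(0,1)$. Thus $v(x)-px$ has a unique minimizer $x^*$, and its minimum is $\kappa/2$, where $\kappa=\kappa(p)$.

The scan is a form of the ground state energy of a random field Ising chain, whose large-penalty behavior at zero drift is known [15]. Its Brownian counterpart is the upward truncated variation [16]. We need both a drift and an error term, so we give a direct proof.

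**Lemma 5.** *Let $a$ be fixed and sufficiently large in terms of $p$.*

*(a) If $|x-x^*|\le1$, then with high probability*
$$\Big|\frac1nV\Big(\xi+\frac xa,\,a\Big)-\frac{v(x)}a\Big|\le\frac C{a^2}.$$

*(b) If $q/n\to p$, then with high probability some set $B$ with $|B|=q$ satisfies*
$$\sum_{k\in B}\xi_k-aJ(B)\ge n\Big(\frac\kappa{2a}-\frac C{a^2}\Big).$$

*Proof:* Put $\mu=x/a$ and $z=\xi+\mu$. Let $V_k$ be the scan of the first $k$ terms, with $V_0=0$, and let
$$V_k'=\max_{0\le j\le k}(V_j+z_{j+1}+\dots+z_k).$$
Separating the last run gives
$$V_k=\max(V_{k-1},\,V'_{k-1}+z_k-a),\qquad V_k'=\max(V_{k-1},\,V'_{k-1}+z_k). \tag{13}$$
Thus $R_k=V_k'-V_k$ is a random walk clipped to $[0,a]$:
$$R_k=R_{k-1}+z_k-U_k^++U_k^-,$$
where $U_k^+=(R_{k-1}+z_k-a)_+$ and $U_k^-=(-R_{k-1}-z_k)_+$. Moreover $V_n=\sum_kU_k^+$. Write $m_\pm=\sum_k\mathrm EU_k^\pm$. Taking expectations in the recursion gives $m_-=m_++O(n/a+a)$.

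Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(y)=e^{-2\mu y}$. Then
$$\psi''+2\mu\psi'=1,\qquad \psi'(a)=\frac a{2v(x)} .$$
For $y\in[0,a]$ and real $s$, we have $|\psi''(y+s)|\le Ce^{|s|/2}$ and $|\psi'''(y+s)|\le Ce^{|s|/2}/a$. Since $z_k$ has mean $\mu$ and variance one, Taylor's formula gives
$$\mathrm E[\psi(R_{k-1}+z_k)-\psi(R_{k-1})]=\tfrac12+O(1/a). \tag{14}$$
We have $U_k^-\le2$. Given the past and the event $U_k^+>0$, the variable $U_k^+$ is exponential with mean one. Expanding $\psi$ at $a$ and at $0$ therefore gives
$$\mathrm E[\psi(R_{k-1}+z_k)-\psi(R_k)]=\psi'(a)\,\mathrm EU_k^++O(\mathrm EU_k^++\mathrm EU_k^-). \tag{15}$$
Subtract (15) from (14), sum over $k$, and use $\psi(R_n)=O(a^2)$. We find
$$\Big(\frac a{2v(x)}+O(1)\Big)m_+=\frac n2+O\Big(\frac na+a^2\Big).$$
So $\mathrm EV_n/n=v(x)/a+O(a^{-2})$ for large $n$. Since $V_n$ is $1$-Lipschitz in each $X_k$, the Efron–Stein inequality gives $\operatorname{Var}V_n\le n$. This proves (a).

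For (b), consider the function
$$x\longmapsto\frac an\,V\Big(\xi+\frac xa,\,a\Big)-\frac{xq}n .$$
It is convex and $1$-Lipschitz. Apply (a) on a grid of mesh at most $1/a$. With high probability the function is within $O(1/a)$ of $v(x)-px$ throughout $[x^*-1,x^*+1]$. It is then larger at both endpoints than at $x^*$, so its global minimum is attained in this interval and equals $\kappa/2+O(1/a)$. Now apply Lemma 4(b). ∎

The next lemma controls fluctuations on shorter scales.

**Lemma 6.** *Let $\theta=\lambda^2/b^2$ and $a_1=12b^2/\lambda$. With high probability, both $V(\xi-\theta,a_1)$ and $V(-\xi-\theta,a_1)$ are at most $\varepsilon N$.*

*Proof:* We have $\mathrm Ee^{\pm\theta\xi_k}\le e^{\theta^2}$ and $\theta a_1=12\lambda$. By (12),
$$\mathrm E\,e^{\theta V(\pm\xi-\theta,\,a_1)}\le\sum_Bb^{-12J(B)}\le e^{Nb^{-6}}.$$
Since $\theta\varepsilon>b^{-6}$, Markov's inequality completes the proof. ∎

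For the converse we must pass from sets of bins to bands. Let $A(B)$ be the union of the cells $\pm[k-\frac12,k+\frac12]$ over $k\in B$, and put $K_B=T_N(1_{A(B)})$. This band has at most $2J(B)$ arcs, and $Np_{A(B)}=2|B|$.

**Lemma 7.** *With high probability, simultaneously for all $B$,*
$$\tfrac12Y^TK_BY\ge\sum_{k\in B}X_k-C\lambda J(B)-C\varepsilon N .$$

*Proof:* Write $u=1_{A(B)}$, $J=J(B)$, $P=M(1_B)$ and $Q_B=P-K_B$. The matrix $P$ is a projection, and $0\le K_B\le I$. Thus $\|Q_B\|\le1$, $\operatorname{tr}Q_B=0$, and
$$\operatorname{tr}Q_B^2\le2\operatorname{tr}K_B(I-P)=2\sum_{k:\,u(k)=0}u_N(k),$$
where $k$ runs over the integers modulo $N$.

The number of $k$ with $u(k)=0$ and $u(k+h)=1$ is zero for $|h|<1/2$. For other $h$ it is at most $\min(N,6J|h|)$. Hence (9) gives
$$\operatorname{tr}Q_B^2\le\int_{1/2}^\infty\frac{\min(N,6Jh)}{h^2}\,dh\le6J\log\frac2\varepsilon+\varepsilon N .$$

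The inequality $-\log(1-t)\le t+t^2$, valid for $|t|\le1/2$, shows that under $\mathcal H_0$
$$\mathrm E\exp\big(\tfrac14Y^TQ_BY\big)\le\exp\big(\tfrac18\operatorname{tr}Q_B^2\big).$$
By (12), the sum
$$\sum_B\varepsilon^{2J(B)}\exp\big(\tfrac14Y^TQ_BY-\tfrac18\operatorname{tr}Q_B^2\big)$$
has expectation at most $e^{\varepsilon N}$. With high probability, all of its terms are therefore at most $e^{2\varepsilon N}$. Take logarithms. ∎

We close the section with the circulant model mentioned in the introduction. This result holds for every $\rho>0$, and it is not used in proving Theorem 1.

**Proposition 1.** *Replace the alternatives in (2) by the laws $\mathcal N(0,I+\rho M(1_B))$ with $|B|\ge q=\lceil pN/2\rceil$. The minimax exponent is then $\bar\Gamma-\Delta_c(\rho)$, where*
$$\Delta_c(\rho)=\frac12\min_{t\in\mathbb R}\Big[\mathrm E\log\big(1+e^{t+s(X-1)}\big)-pt\Big]-\frac12H(p). \tag{16}$$
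*Here $s=\rho/(1+\rho)$, $X$ is exponential with mean one, and $H$ is the binary entropy. The loss $\Delta_c$ is positive, bounded and strictly increasing in $\rho$.*

*Proof:* The uniform mixture over sets of size $q$ has likelihood ratio
$$\Lambda=e^{-q(b-s)}\binom nq^{-1}\sum_{|B|=q}\exp\Big(s\sum_{k\in B}\xi_k\Big).$$
This is symmetric and increasing in the $X_k$. A threshold test on $\Lambda$ thus has the same miss probability for all sets of size $q$, and no larger one for bigger sets. So the Neyman–Pearson test for the mixture is minimax.

For every $t$, the last sum equals $\pi_t\,e^{-tq}\prod_k(1+e^{t+s\xi_k})$. Here $\pi_t$ is the probability that independent Bernoulli variables with odds $e^{t+s\xi_k}$ add up to $q$. At the $t$ that minimizes the remaining factor, their sum has mean $q$. An integer mean of such a sum is a mode [17], so $1/(n+1)\le\pi_t\le1$.

The law of large numbers and convexity in $t$ now show that $-N^{-1}\log\Lambda\to\bar\Gamma-\Delta_c$ in probability under $\mathcal H_0$. As in Stein's lemma, this limit is the miss exponent. Finally, the expectation in (16) is strictly convex in $s$ with derivative zero at $s=0$. The right side of (16) vanishes at $s=0$ and is finite at $s=1$. ∎

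## IV. Proof of Theorem 1

Note that $\bar\Gamma=\frac p2(b-1)+O(e^{-b})$ and $\kappa/(4a_0)=\pi^2\kappa/(6b^2\lambda)$. It suffices to show that both the lower and the upper limit of $-N^{-1}\log\beta_N$ are
$$\frac p2(b-1)-(1+O(\eta))\frac{\kappa}{4a_0}.$$

*Achievability.* Put $a=(1-C_0\eta)a_0$ and $\mu=x^*/a$. The constant $C_0$ is chosen below, and the constants $C$ will not depend on it. The detector decides $\mathcal H_0$ if and only if all of the following hold:
$$\|Y\|^2\le2N,\qquad V(\xi+\mu,a)\le\frac{n\,v(x^*)}a+\varepsilon N,\qquad V(\pm\xi-\theta,a_1)\le\varepsilon N. \tag{17}$$
Recursion (13) computes each scan in $O(N)$ operations. By Lemmas 5(a) and 6, and since $C/a^2\le\varepsilon$, the false alarm probability tends to zero.

Fix a band $A$ with $p_A\ge p$, and put $u=1_A$ and $K=T_N(u)$. We first bound a quadratic form on the acceptance region. We then bound its Laplace transform under the alternative.

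Let $f$ and $\tilde f$ be the Fejér means of $u$ of orders $\lfloor N/(30b)\rfloor$ and $\lfloor N\lambda^3/b^4\rfloor$, respectively. Put $d=f-\tilde f$. Lemma 3 gives
$$\|\tilde f'\|_1\le(1+C\eta)\frac{\mathcal E}{3\lambda},\qquad \|d'\|_1\le C\mathcal E,\qquad \|d\|_1\le\frac{Cb^4}{\lambda^3}\,\mathcal E .$$

Suppose that (17) holds. Since $a_0/(12\lambda)=b^2/(8\pi^2)$, Lemma 4(a) yields
$$\sum_{k=1}^n\tilde f(k)(\xi_k+\mu)\le\frac{Nv(x^*)}{2a}+\varepsilon N+a+(1-C_0\eta+C\eta)\frac{b^2\mathcal E}{8\pi^2}.$$
Next apply Lemma 4(a) to the positive part of $d$ with $z=\xi-\theta$, and to its negative part with $z=-\xi-\theta$. Together with (10), this gives
$$\begin{aligned}\sum_{k=1}^nd(k)\xi_k&\le\theta\big(\|d\|_1+\|d'\|_1\big)+2\varepsilon N+2a_1\big(1+\tfrac14\|d'\|_1\big)\\&\le\frac{Cb^2}\lambda\,\mathcal E+2\varepsilon N+2a_1 .\end{aligned}$$
Both $f$ and $\tilde f$ are even, take values in $[0,1]$, and have degree less than $N$. Their sums over $1\le k\le n$ are therefore $Np_A/2+O(1)$. Set $M=M(f(1),\dots,f(n))$. Adding the estimates shows that, on the acceptance region,
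$$\tfrac12Y^TMY\le\frac{(1-\mu)Np_A}2+\frac{Nv(x^*)}{2a}+(1-C_0\eta+C\eta)\frac{b^2\mathcal E}{8\pi^2}+4\varepsilon N. \tag{18}$$

To retain the signal that leaks out of the band, we give every bin a small weight. Let $M_\varepsilon=\varepsilon I+(1-\varepsilon)M$. On the acceptance region,
$$\tfrac12Y^TM_\varepsilon Y\le\tfrac12Y^TMY+\varepsilon N. \tag{19}$$
Put $\tau=1/(e^{b-6\lambda}-1)$, let $\Pi$ be the spectral projection of $K$ on $[\tau,1]$, and set
$$K_\tau=K\Pi,\qquad G=\rho K_\tau(I+\rho K_\tau)^{-1}\le\Pi .$$
Under the alternative, $Y$ has covariance $I+\rho K\ge\rho K_\tau$. Therefore
$$\begin{aligned}\mathcal L:=-2\log\mathrm E_{\rho u}\,e^{-Y^TM_\varepsilon Y/2}&=\log\det\big(I+M_\varepsilon^{1/2}(I+\rho K)M_\varepsilon^{1/2}\big)\\&\ge\log\det\big(I+\rho K_\tau^{1/2}M_\varepsilon K_\tau^{1/2}\big)\\&=\log\det(I+\rho K_\tau)+\log\det\big(I-(1-\varepsilon)G^{1/2}(I-M)G^{1/2}\big).\end{aligned}$$
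By concavity, $\log(1-(1-\varepsilon)t)\ge t\log\varepsilon=-3\lambda t$ for $0\le t\le1$. Also, with $\nu$ running over the eigenvalues of $K$,
$$\operatorname{tr}G(I-M)\le\operatorname{tr}\Pi(I-M)\le\operatorname{tr}K(I-M)+\sum_{\nu\ge\tau}(1-\nu).$$
Define $h_\gamma(\nu)=\log(1+(e^\gamma-1)\nu)-\gamma\nu$, so that $W_\gamma=\sum_\nu h_\gamma(\nu)$. We have shown that
$$\mathcal L\ge\sum_{\nu\ge\tau}\big[b\nu+h_b(\nu)-3\lambda(1-\nu)\big]-3\lambda\operatorname{tr}K(I-M). \tag{20}$$

To bound the sum in (20), observe that
$$\frac{\partial h_\gamma(\nu)}{\partial\gamma}=(1-\nu)\,\frac{(e^\gamma-1)\nu}{1+(e^\gamma-1)\nu}\ge0 .$$
This derivative is at least $(1-\nu)/2$ when $\nu\ge\tau$ and $\gamma\ge b-6\lambda$. Fix $\gamma=b-9\lambda$. For $\nu\ge\tau$, it follows that $h_b(\nu)-3\lambda(1-\nu)\ge h_\gamma(\nu)$. For $\nu<\tau$, we have
$$b\nu+h_\gamma(\nu)\le b\tau+(e^\gamma-1)\tau\le2\varepsilon .$$
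The sum in (20) is thus at least $bNp_A+W_\gamma-2\varepsilon N$.

To bound the trace in (20), note that $u_N(1-f)$ is a nonnegative trigonometric polynomial of degree less than $2N$. It is at most $|u_N-u|+|f-u|$, because $u$ takes only the values $0$ and $1$. By (10) and Lemma 3,
$$\operatorname{tr}K(I-M)\le2+\sum_{k=0}^{N-1}u_N(k)(1-f(k))\le2+Cb\,\mathcal E .$$
Lemma 2(a) now gives
$$\tfrac12\mathcal L\ge\frac{bNp_A}2+\Big(1-\frac{C\lambda}b\Big)\frac{b^2\mathcal E}{8\pi^2}-2\varepsilon N. \tag{21}$$

Chernoff's bound, with (18), (19) and (21), yields
$$-\log\mathrm P_{\rho u}[\delta(Y)=\mathcal H_0]\ge\frac{(b-1+\mu)Np_A}2-\frac{Nv(x^*)}{2a}-7\varepsilon N+(C_0-C)\,\eta\,\frac{b^2\mathcal E}{8\pi^2}.$$
Choose $C_0\ge C$ and discard the last term. Since $p_A\ge p$ and $v(x^*)-px^*=\kappa/2$, we obtain
$$-\frac1N\log\mathrm P_{\rho u}[\delta(Y)=\mathcal H_0]\ge\frac p2(b-1)-\frac\kappa{4a}-7\varepsilon$$
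for all bands simultaneously. This is the required lower bound.

*Converse.* Let $q=\lceil pN/2\rceil$. If $|B|=q$, then $\rho1_{A(B)}\in\mathcal U_{p,\rho}$. Its likelihood ratio $\Lambda_B$ with respect to $\mathcal H_0$ satisfies
$$\log\Lambda_B=\tfrac12Y^T\rho K_B(I+\rho K_B)^{-1}Y-bq-\tfrac12W_b,$$
where $W_b$ refers to the band $A(B)$. Since $0\le K_B\le I$, we have $\rho K_B(I+\rho K_B)^{-1}\ge K_B-e^{-b}I$.

With high probability $\|Y\|^2\le2N$ and the conclusion of Lemma 7 holds. On this event, Lemma 2(b) gives, for all $B$ of size $q$,
$$\log\big(\varepsilon^{2J(B)}\Lambda_B\big)\ge\sum_{k\in B}\xi_k-a'J(B)-(b-1)q-\frac{CN}{b^2\lambda^2}. \tag{22}$$
Here $a'=(1+C_1\eta)a_0$ for a sufficiently large constant $C_1$, which also absorbs the terms of order $\lambda J(B)$.

Apply Lemma 5(b) with penalty $a'$. With high probability, some $B$ of size $q$ makes the right side of (22) at least $-N\Gamma'$, where
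$$\Gamma'=\frac p2(b-1)-\frac\kappa{4a'}+\frac C{b^2\lambda^2}.$$

Now let $\delta$ be any detector, possibly randomized, with false alarm probability at most $\alpha$. Let $\beta$ be its worst-case miss probability. By (12) and a change of measure,
$$e^{\varepsilon N}\beta\ \ge\ \mathrm E_{\mathcal H_0}\Big[1_{\{\delta(Y)=\mathcal H_0\}}\sum_{|B|=q}\varepsilon^{2J(B)}\Lambda_B\Big]\ \ge\ (1-\alpha-o(1))\,e^{-N\Gamma'} .$$
The $o(1)$ term does not depend on $\delta$. Hence $\limsup_N\big(-N^{-1}\log\beta_N\big)\le\Gamma'+\varepsilon$. This is the required upper bound, and Theorem 1 follows. ∎

## V. Concluding Remarks

An unknown band violates the dominance condition, and at high SNR it makes the worst-case exponent strictly smaller than the genie-aided bound. We have found the order and the leading constant of this loss, and a periodogram detector that attains it. The loss is small because leakage makes finely divided bands easy to detect, an effect that is absent from the circulant model.

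The relative error in (6) decreases very slowly, so the theorem is not a numerical approximation for moderate SNR. We have not determined the exponent at a fixed $\rho$, nor proved that the limit in $N$ exists there. Another open direction is the detection of stationary random fields, where band edges become curves or surfaces.

## References

[1] W. Zhang and H. V. Poor, "On minimax robust detection of stationary Gaussian signals in white Gaussian noise," arXiv:1004.5479, 2010.

[2] M. V. Burnashev, "On detection of Gaussian stochastic sequences," *Probl. Inf. Transm.*, vol. 53, no. 4, 2017; arXiv:1802.07940.

[3] M. V. Burnashev, "On minimax detection of Gaussian stochastic sequences and Gaussian stationary signals," *Probl. Inf. Transm.*, 2021; arXiv:2104.06355.

[4] M. V. Burnashev, "On minimax detection of Gaussian stochastic sequences with imprecisely known means and covariance matrices," arXiv:2302.13254.

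[5] M. Fauß, A. M. Zoubir, and H. V. Poor, "Minimax robust detection: Classic results and recent advances," *IEEE Trans. Signal Process.*, 2021; arXiv:2105.09836.

[6] T. T. Cai, Y. C. Eldar, and X. Li, "Global testing against sparse alternatives in time-frequency analysis," *Ann. Statist.*, vol. 44, no. 4, 2016.

[7] J. Kou and G. Walther, "Large-scale inference with block structure," arXiv:1907.00085.

[8] Y. Imry and S.-K. Ma, "Random-field instability of the ordered state of continuous symmetry," *Phys. Rev. Lett.*, vol. 35, 1975.

[9] H. J. Landau and H. Widom, "Eigenvalue distribution of time and frequency limiting," *J. Math. Anal. Appl.*, vol. 77, 1980.

[10] B. Fahs, "Uniform asymptotics of Toeplitz determinants with Fisher–Hartwig singularities," *Commun. Math. Phys.*, vol. 383, 2021.

[11] N. Bradinoff and M. Duits, "On Toeplitz determinants and CUE linear statistics with slow Fourier decay," arXiv:2608.13182, 2026.

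[12] K. Johansson, "On Szegő's asymptotic formula for Toeplitz determinants and generalizations," *Bull. Sci. Math.*, vol. 112, 1988.

[13] B. Simon, "The sharp form of the strong Szegő theorem," arXiv:math/0402110.

[14] G. Alberti, G. Bouchitté, and P. Seppecher, "Un résultat de perturbations singulières avec la norme $H^{1/2}$," *C. R. Acad. Sci. Paris Sér. I*, vol. 319, 1994.

[15] O. Collin, "Further results on the free energy of the random field Ising chain in the case of centered disorder," arXiv:2511.18912, 2025.

[16] R. M. Łochowski and P. Miłoś, "On truncated variation, upward truncated variation and downward truncated variation for diffusions," *Stochastic Process. Appl.*, vol. 123, 2013.

[17] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.
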